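\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,braket}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mf}[1]{\mathfrak{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\Av}{\operatorname{Av}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A Cube-Root Law for Time-Optimal Entanglement Generation]{A Cube-Root Law for Time-Optimal Entanglement Generation with Product Couplings}
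\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two quantum registers with fast local unitary control are linked by a fixed coupling between a subsystem of each.
For every non-local product coupling, and every two-qubit coupling whose coefficient matrix has rank one or two, the minimal time needed to turn a product state into $n$ ebits is determined up to an error $o(n^{1/3})$.
It exceeds the time predicted by the entanglement capacity by a positive multiple of $n^{1/3}$, and the coefficient is identified as an integral of a Green function.
The expansion is the same for arbitrarily accurate preparation and for any error tending to zero.
It is attained without additional workspace and cannot be improved by adding any.
The lower bound comes from solitons of the Schwarzian Korteweg--de Vries equation, and the matching controls from weighted Chebyshev polynomials and the Kac--van Moerbeke lattice.

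\bigskip

\noindent\textbf{Keywords.} Bipartite entanglement, time-optimal control, reduced control system, entanglement capacity, second-order asymptotics, solitons, comb domains \medskip

\noindent\textbf{MSC Codes.} 81Q93, 81P42, 49K15, 37K10, 41A50
\end{abstract}

\maketitle

\section{Introduction}

When two quantum devices are joined by a single weak link, local operations are fast and the cost of an entangled state is the time for which the link has to act.
Consider two registers of $n$ qubits with a unit Ising coupling between one qubit of each.
Producing Bell pairs one after another entangles the registers maximally in time $\frac\pi4n\approx0.785\,n$.
In this paper we ask for the minimal time.

Malvetti~\cite{Mal24} showed that such problems are equivalent to a \emph{reduced control system} on the singular values of the state.
Malvetti and Van Damme~\cite{MVD24} used this to find the fastest route to a maximally entangled state for two qubits, and for two qutrits with a product coupling $A\otimes B$ whose factors have equidistant eigenvalues.
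Their solutions rely on the reduced state space being a circle or a two-sphere.

For large systems the available results concern rates.
D\"ur et al.~\cite{DVC01} computed the maximal growth rate of the entanglement entropy of two qubits.
Bennett et al.~\cite{BHLS03} showed that the maximal rate with ancillas equals the asymptotic \emph{entanglement capacity}.
Childs et al.~\cite{CLVV03,CLV04} evaluated this capacity for the couplings considered here; for the Ising coupling it is $1.9123\ldots$ ebits per unit time.
Bounds on the growth of R\'enyi entropies were obtained more recently in~\cite{Kim25}.
The capacity determines the leading term of the time if a vanishing error and unrestricted ancillas are allowed.
The standard protocol attaining it alternates entanglement dilution and concentration, and dilution already wastes an amount of entanglement of the order of the square root of the block length~\cite{HL04}.

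We determine the second term, including its constant, for every product coupling and every two-qubit coupling of rank at most two (Theorem~\ref{thm:main}).
In the example above the minimal time is
$$
(0.5229\ldots)\,n+(1.196\ldots)\,\cc\,n^{1/3}+o(n^{1/3}),
$$
where $\cc\in(0,\infty)$ is the absolute constant~\eqref{eq:c}.
Thus the capacity is attained with arbitrary accuracy and no spare qubits, there is no term of order $\sqrt n$, and a delay of order $n^{1/3}$ is unavoidable.
We are not aware of an earlier result identifying even the order of this correction.

The mechanism is as follows.
On a logarithmic scale the singular values form a wave packet, which must be concentrated at one point at the beginning and at another at the end.
A packet moving at the speed given by the capacity does not diffuse, but it has third-order dispersion, and refocusing it costs time.
The Hamilton--Jacobi equation of this refocusing problem turns out to be the Schwarzian Korteweg--de Vries equation, whose integrability gives access to the constant.

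\subsection{Outline}

Section~\ref{sec:systems} states the main result and passes to a simple comparison system.
Section~\ref{sec:lower} proves the speed limit, and Section~\ref{sec:upper} constructs solutions attaining it.
Both bounds lead to equioscillating functions, which are related to the same constant in Appendix~\ref{app:combs}.

\section{Control Systems}\label{sec:systems}

\subsection{Full Control System}

For $i=1,2$ let the $i$-th register be $\C^{d_i}=\C^{q_i}\otimes\C^{k_i}$.
A fixed coupling Hamiltonian $H_0$ acts on $\C^{q_1}\otimes\C^{q_2}$ and is extended by the identity.
The state evolves according to
\begin{equation}\label{eq:B}\tag{\sf B}
\ket{\dot\psi}=-\iu\big(H_0+H_1(t)\otimes I+I\otimes H_2(t)\big)\ket\psi,
\end{equation}
where $H_i(t)$ is an arbitrary locally integrable Hamiltonian on $\C^{d_i}$.
There are no measurements and no classical communication.
We consider two types of coupling, each with a speed $\omega^\star>0$:
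\begin{enumerate}[(a)]
\item $H_0=A\otimes B$ with $A,B$ Hermitian and not multiples of the identity. Here $\omega^\star=\frac14\Delta_A\Delta_B$, where $\Delta_A$ is the difference between the extreme eigenvalues of $A$.
\item $q_1=q_2=2$ and $H_0=\sum_{i,j}C_{ij}P_i\otimes P_j$, where $P_x,P_y,P_z$ are the Pauli matrices and the real $3\times3$ matrix $C\ne0$ has singular values $s_1,s_2,0$. Here $\omega^\star=s_1+s_2$.
\end{enumerate}

Let $d\le\min(d_1,d_2)$ and $0<f\le1$.
Let $T_d(f)$ be the infimum of all $T$ such that the closure of the set reachable at time $T$ from a product state contains a state $\ket\psi$ with $|\braket{\Phi_d|\psi}|\ge f$, where $\ket{\Phi_d}=d^{-1/2}\sum_{i=1}^d\ket{ii}$.
In particular $T_d(1)$ is the time needed to prepare $\ket{\Phi_d}$ with arbitrary accuracy.

Let $r=1.1996\ldots$ be the positive solution of $r\tanh r=1$, and throughout write
$$
\Lambda=\frac{\ln d}{2r}.
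$$
Let $G_\Omega$ be the Dirichlet Green function, normalized by $-\nabla^2G_\Omega=\delta$, of the comb domain $\Omega=\C\setminus\bigcup_{j=0}^\infty\big((-\infty,0]+\iu\pi j\big)$, and set
\begin{equation}\label{eq:c}
\cc=\frac{2}{3^{4/3}\pi}\int_0^\infty\!\!\int_0^\infty\frac{G_\Omega(\iu y,\iu y')}{y\,(y')^{1/3}}\,dy\,dy'.
\end{equation}
Clearly $\cc>0$. Its finiteness is part of the theorem.

\begin{theorem}\label{thm:main}
The constant $\cc$ is finite.
Let $H_0$ be of type \textup{(a)} or \textup{(b)}.
Then the following hold as $d\to\infty$, uniformly in all $k_1,k_2$ with $\min(d_1,d_2)\ge d$.
\begin{enumerate}[(i)]
\item If $f_d\to1$, and in particular if $f_d=1$, then
$$
T_d(f_d)=\frac{\cosh r}{\omega^\star}\big(\Lambda+\cc\,\Lambda^{1/3}\big)+o(\Lambda^{1/3}).
$$
\item For fixed $f\in(0,1]$ it holds that $T_d(f)=\frac{\cosh r}{\omega^\star}\Lambda+O(\Lambda^{1/3})$.
\end{enumerate}
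\end{theorem}

From now on we rescale $H_0$ so that $\omega^\star=1$.

\subsection{Reduced Control System}

Put $D=\min(d_1,d_2)$ and write $H_0=\sum_lA_l\otimes B_l$ on $\C^{d_1}\otimes\C^{d_2}$.
Let $\mf H$ be the set of skew-symmetric matrices $\sum_l\Im(V^*A_lV\circ W^*B_lW)$, where $V,W$ are unitary and $\circ$ is the entrywise product of the upper left $D\times D$ blocks.
We use the Equivalence Theorem~\cite[Prop.~2.5, Rmk.~2.9, Thm.~2.10]{Mal24} in the following form.
The ordered singular values of a solution of~\eqref{eq:B} satisfy $\dot\sigma\in\mf H\sigma$ almost everywhere.
Conversely, if a solution of $\dot\sigma\in\conv(\mf H)\sigma$ joins the singular values of two states in time $T$, then the second state lies in the closure of the set reachable from the first at time $T$.

Let $\mc K_D$ be the set of real skew-symmetric $D\times D$ matrices with $\sum_j|K_{ij}|\le1$ for all $i$.
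A \emph{signed matching} is an element of $\mc K_D$ with entries in $\{0,\pm1\}$.
It rotates disjoint pairs of coordinates at unit speed.
Put $k=\min(k_1,k_2)$ and $q=\max(q_1,q_2)$.
The first assertion below is the observation on which~\cite{CLVV03} rests.

\begin{lemma}\label{lem:hull}
It holds that $\mf H\subset\mc K_D$.
Moreover $\conv(\mf H)$ contains every signed matching with at most $k$ pairs, and it contains $\frac1{2q}\mc K_D$.
\end{lemma}

\begin{proof}
Local terms do not affect $\mf H$.
In type (a) we may therefore assume that both factors have extreme eigenvalues $\pm1$, which have multiplicity at least $k$ on the registers.
The rows of $V^*AV$ and $W^*BW$ have norm at most one, so the Cauchy--Schwarz inequality gives $\mf H\subset\mc K_D$.
A signed matching is obtained by giving $V^*AV$ a block $P_x$ and $W^*BW$ a block $\pm P_y$ on each pair, and making both diagonal elsewhere.

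In type (b) we may assume $H_0=s_1P_x\otimes P_y+s_2P_y\otimes P_x$, and the same bound applies to each term.
Permutation matrices $V,W$ produce every signed matching with $k=D/2$ pairs.
Averaging over the two signs removes unwanted pairs.

By Birkhoff's theorem for doubly substochastic matrices, an element of $\mc K_D$ supported on a bipartite graph is a convex combination of signed matchings of that graph.
For any $K\in\mc K_D$, the average of its restrictions to the cuts of all bipartitions is $K/2$.
Finally, as $D\le qk$, every signed matching is a sum of $q$ signed matchings with at most $k$ pairs each.
\end{proof}

We can thus work with the \emph{comparison system}
\begin{equation}\label{eq:S}\tag{\sf S}
\frac{d\sigma}{d\tau}=K(\tau)\sigma,\qquad K(\tau)\in\cosh(r)\,\mc K_D,
\end{equation}
in which time is measured in units of $\cosh r$.
Its reachable sets are compact, solutions may pause, and solutions on disjoint sets of coordinates may run in parallel.
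Let $\tau_d$ be the minimal time in which~\eqref{eq:S}, with $D=d$, steers $e_1$ to the uniform vector $d^{-1/2}(1,\dots,1)$.

\begin{lemma}\label{lem:rough}
Let $\sigma\in\R^d$ be a non-negative unit vector. In~\eqref{eq:S} with $D=d$,
\begin{enumerate}[(i)]
\item $e_1$ can be steered to $\sigma$ in time $O(\ln d)$;
\item if $\max_i\sigma_i^2\le E/d$, then $\sigma$ can be steered to the uniform vector in time $O(1+\ln E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), distribute the amplitude along a binary tree, using one round of parallel rotations per level.

For (ii), fewer than $d/2$ entries satisfy $\sigma_i^2>2/d$.
Match them with distinct other entries and rotate each pair until its entries agree.
This takes bounded time and at least halves the excess of $\max_i\sigma_i^2$ over $2/d$.
After $O(1+\ln E)$ rounds the squared entries $\lambda_i$ are at most $3/d$.
The path $\sigma_i(s)^2=\lambda_i\cos^2s+d^{-1}\sin^2s$, $0\le s\le\pi/2$, is generated by
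$$
K_{ij}=\frac{(\lambda_j-\lambda_i)\sin s\cos s}{d\,\sigma_i(s)\sigma_j(s)},\qquad
|K_{ij}|\le\sqrt{\max(\lambda_i,\lambda_j)/d}\le\sqrt3/d,
$$
and can therefore be followed in bounded time.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $d'=\min(k,\lfloor d/2\rfloor)$. Then $d/d'=O(1)$ and $T_d(1)\le\cosh(r)\,\tau_{d'}+O(1)$, with constants depending only on $q$.
\end{corollary}

\begin{proof}
The first claim follows from $d\le qk$.
Rotate $e_1$ to $(e_1,e_1)/\sqrt2\in\R^{d'}\oplus\R^{d'}$.
If $\dot\sigma=K\sigma$ with $K\in\mc K_{d'}$, then $(\sigma,\sigma)/\sqrt2$ is generated by $\left(\begin{smallmatrix}0&K\\K&0\end{smallmatrix}\right)$.
This matrix is a convex combination of signed matchings with at most $d'\le k$ pairs, so it lies in $\conv(\mf H)$.
Having reached the uniform vector on $2d'$ coordinates, apply Lemma~\ref{lem:rough}(ii) with controls in $\frac1{2q}\mc K_d$.
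\end{proof}

\section{The Speed Limit}\label{sec:lower}

The capacity bound of~\cite{CLVV03} estimates the growth of the entropy one pair of singular values at a time.
We do the same for a time-dependent function which also detects the shape of the spectrum.

\subsection{Test functions}

Primes on functions of $(t,x)$ denote $x$-derivatives.
A \emph{test function} is a smooth $\phi:[0,3]\times\R\to(0,\infty)$ such that $\phi'>0$, the first three $x$-derivatives of $\ln\phi'$ are bounded, and
\begin{equation}\label{eq:skdv}
\phi_t=\tfrac1{12}\,\phi'\,\{\phi,x\},\qquad
\{\phi,x\}=\frac{\phi'''}{\phi'}-\frac32\Big(\frac{\phi''}{\phi'}\Big)^2.
\end{equation}
This is the Schwarzian Korteweg--de Vries equation, cf.~\cite{Wei83}.

\begin{lemma}\label{lem:monotone}
Let $\phi$ be a test function and $\eta>0$, and put
$\Phi(\tau,y)=\eps^{-1}\phi\big(\eps^3\tau,\,\eps(y-\tau)-\eta\eps^3\tau\big)$.
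If $\eps>0$ is small enough, independently of $D$, then
$$
\mc V=\sum_{\sigma_i\ne0}\sigma_i^2\,\Phi(\tau,y_i),\qquad\text{where }|\sigma_i|=e^{-ry_i},
$$
is non-increasing for $0\le\tau\le3\eps^{-3}$ along every solution of~\eqref{eq:S}.
\end{lemma}

\begin{proof}
The functions $\phi,\phi',\phi_t$ grow at most exponentially in $x$.
Hence for small $\eps$ each summand extends to a $C^1$ function at $\sigma_i=0$.
With $\Psi=\Phi-\Phi_y/(2r)$ we have
$$
\frac{d\mc V}{d\tau}=\sum_i\sigma_i^2\Phi_\tau(y_i)+2\sum_{i<j}K_{ij}\sigma_i\sigma_j\big(\Psi(y_i)-\Psi(y_j)\big).
$$
Moreover $-\Phi_\tau=\phi'\big(1+\eps^2(\eta-\frac1{12}\{\phi,x\})\big)>0$.
By the row sum constraint it suffices to prove, for all $h\ge0$ and $y_\pm=y\pm h/2$, that
\begin{equation}\label{eq:pair}
2\cosh(r)\,|\Psi(y_+)-\Psi(y_-)|\le-e^{rh}\Phi_\tau(y_-)-e^{-rh}\Phi_\tau(y_+).
\end{equation}
Indeed, the term of a pair $i<j$ is then at most $\frac{|K_{ij}|}{\cosh r}\big(\sigma_i^2|\Phi_\tau(y_i)|+\sigma_j^2|\Phi_\tau(y_j)|\big)$.

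The function $\Gamma(h)=h\cosh(r)/\cosh(rh)$ has its unique maximum $1$ at $h=1$ and decays exponentially.
The quotient of the two sides of~\eqref{eq:pair} is at most $\Gamma(h)e^{C\eps(1+h)}$.
So~\eqref{eq:pair} holds for small $\eps$ outside any fixed neighbourhood of $h=1$.

Now let $h=1+s$ with $s$ small. From $r\tanh r=1$ we get
\begin{equation}\label{eq:Gamma}
\Gamma(h)=1-\tfrac12r^2s^2+O(s^3),\qquad h\tanh(rh)=r^{-1}+rs+O(s^2).
\end{equation}
Evaluate $\phi'$, $\beta=\phi''/\phi'$ and $\gamma=\phi'''/\phi'$ at the midpoint $y$, and divide~\eqref{eq:pair} by $2\cosh(rh)\phi'$.
Up to $O(\eps^3)$, its two sides become
$$
\Gamma(h)\Big(1-\frac{\eps\beta}{2r}+\frac{\eps^2\gamma h^2}{24}\Big)
\quad\text{and}\quad
1-\frac{\eps\beta}2h\tanh(rh)+\frac{\eps^2\gamma h^2}8+\eps^2\Big(\eta-\frac\gamma{12}+\frac{\beta^2}8\Big).
$$
The right side minus the left side is therefore
$$
\tfrac12\big(rs-\tfrac12\eps\beta\big)^2+\eta\eps^2+O\big((|s|+\eps)^3\big).
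$$
Since $\beta$ is bounded, the quadratic part is uniformly positive definite in $(s,\eps)$.
This proves~\eqref{eq:pair} in a fixed neighbourhood of $h=1$.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $c\in\R$ and $f>0$.
Suppose that, along a sequence $d\to\infty$, there are solutions of~\eqref{eq:S} in any dimension $D\ge d$ which start at $e_1$ and satisfy $d^{-1/2}\sum_{i\le d}|\sigma_i|\ge f-o(1)$ at time $\tau=\Lambda+c\Lambda^{1/3}$.
Then every test function satisfies
$$
f^2\,\phi(3,-3^{1/3}c)\le\phi(0,0).
$$
\end{proposition}

\begin{proof}
The entries with $|\sigma_i|>\Lambda/\sqrt d$ contribute at most $1/\Lambda$ to $d^{-1/2}\sum_{i\le d}|\sigma_i|$.
By the Cauchy--Schwarz inequality, the squares of the other entries sum to at least $f^2-o(1)$.
These entries have $y_i\ge\Lambda-r^{-1}\ln\Lambda$.
Since $\phi$ is positive and increasing, Lemma~\ref{lem:monotone} with $\eps=(3/\tau)^{1/3}$ gives
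$$
(f^2-o(1))\,\phi\big(3,-3^{1/3}c-3\eta-o(1)\big)\le\phi(0,0).
$$
Let $d\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Solitons}

We need test functions whose level sets move backwards as far as possible.

\begin{proposition}\label{prop:soliton}
For every real $c<\cc$ there is a test function with $\phi(3,-3^{1/3}c)>\phi(0,0)$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:rational} provides numbers $0<\gamma_1<\kappa_1<\dots<\gamma_N<\kappa_N$ and $b_N$ with $b_N-\frac32\kappa_N^2>3^{1/3}c$ such that
\begin{equation}\label{eq:R}
R(\kappa)=e^{b_N\kappa-\kappa^3}\prod_{j=1}^N\frac{\kappa-\gamma_j}{\kappa+\gamma_j}
\end{equation}
satisfies $R(\kappa_j)=(-1)^{N-j}$, and $0<R<1$ on $(\kappa_N,\infty)$.
Define $\kappa_*>\kappa_N$ by $b_N-\frac32\kappa_*^2=3^{1/3}c$.

We recall the Wronskian form of the $N$-soliton solution~\cite{MS91}.
Put $\vartheta(\kappa)=\kappa x+\kappa^3t/3$ and $f_j=e^{\vartheta(\kappa_j)}-(-1)^je^{-\vartheta(\kappa_j)}$, and let
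$$
V=-2\big(\ln\Wr(f_1,\dots,f_N)\big)'',\qquad
\psi(\kappa)=\frac{\Wr(f_1,\dots,f_N,e^{\vartheta(\kappa)})}{\Wr(f_1,\dots,f_N)}.
$$
The Darboux--Crum theorem states that
\begin{equation}\label{eq:lax}
\psi''=(V+\kappa^2)\psi,\qquad 12\psi_t=(4\kappa^2-2V)\psi'+V'\psi.
\end{equation}
Expanding in Vandermonde determinants shows that the denominator of $\psi$ is a finite sum of exponentials with positive coefficients.
The same holds for the numerators of $\psi(\kappa_*)$ and of $(-1)^N\psi(-\kappa_*)$.
The logarithm of such a sum has bounded derivatives of every positive order.

It follows that $\tilde\phi=(-1)^N\psi(\kappa_*)/\psi(-\kappa_*)$ is positive, with limits $0$ and $\infty$ as $x\to-\infty$ and $x\to\infty$.
By~\eqref{eq:lax}, $\tilde\phi'\psi(-\kappa_*)^2$ is independent of $x$.
Hence $\tilde\phi'>0$, and the $x$-derivatives of $\ln\tilde\phi'$ are bounded.
Again by~\eqref{eq:lax},
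$$
\{\tilde\phi,x\}=-2(V+\kappa_*^2),\qquad
12\tilde\phi_t=(4\kappa_*^2-2V)\tilde\phi'=\big(6\kappa_*^2+\{\tilde\phi,x\}\big)\tilde\phi'.
$$
Thus $\phi(t,x)=\tilde\phi\big(t-\frac32,\,x+\frac12b_N-\frac12\kappa_*^2t\big)$ is a test function.

At each $(t,x)$ we have $\psi(\kappa)=e^{\vartheta(\kappa)}Q(\kappa)$ with $Q$ a monic polynomial of degree $N$, and $\psi(\kappa_j)=(-1)^j\psi(-\kappa_j)$ for all $j$.
These linear conditions determine $Q$, because their determinant is $\Wr(f_1,\dots,f_N)\neq0$.
At $(t,x)=(-\frac32,\frac12b_N)$ they are satisfied by $Q=\prod_j(\kappa-\gamma_j)$.
Hence $\phi(0,0)=R(\kappa_*)<1$.
Finally, each $f_j$ is even or odd under $(t,x)\mapsto(-t,-x)$, so $\tilde\phi(-t,-x)=1/\tilde\phi(t,x)$.
Therefore $\phi(3,-3^{1/3}c)=\tilde\phi(\frac32,-\frac12b_N)=1/R(\kappa_*)>1$.
\end{proof}

\section{Asymptotically Optimal Controls}\label{sec:upper}

In Section~\ref{sec:lattice} we construct a flow of probability on a finite lattice which stays positive for a long time.
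In Section~\ref{sec:smooth} we smooth it into a compactly supported wave packet.
In Section~\ref{sec:lift} we lift this packet to an exact solution of~\eqref{eq:S}.

\subsection{Solving a lattice problem}\label{sec:lattice}

Let $N$ be even.
Lemma~\ref{lem:cheb} provides an odd polynomial of degree $N-1$, with positive leading coefficient and simple real zeros, whose product with $e^{-z^2/2}$ has modulus one at each of its $N$ critical points.
Let $\Theta_N$ be the square of the largest critical point.

\begin{proposition}\label{prop:lattice}
On $(0,\Theta_N)$ there are smooth functions $\mu_n>0$ and $\theta_n\in[0,1]$, $1\le n\le N$, with $\sum_n\mu_n=1$, $\theta_1=1$ and $\theta_N=0$, such that
\begin{equation}\label{eq:lattice}
\dot\mu_n=j_{n-1}-j_n,\qquad j_n=\theta_n^2\mu_n+(1-\theta_{n+1})^2\mu_{n+1},\qquad\mu_0=\mu_{N+1}=0.
\end{equation}
\end{proposition}

\begin{proof}
After rescaling $z$ we have a function $P(z)=p(z)e^{-\Theta_Nz^2/2}$ with critical values $\pm1$ and largest critical point $1$.
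Its derivative is a constant multiple of $X(z)e^{-\Theta_Nz^2/2}$, where $X$ is even and monic of degree $N$.
The zeros of $p$ strictly interlace those of $X$.
By the classical two-spectra theorem there is a Jacobi matrix $J$ with characteristic polynomial $X$ such that deleting its first row and column leaves a characteristic polynomial proportional to $p$.
By parity the diagonal of $J$ vanishes.
Denote its off-diagonal entries by $a_1,\dots,a_{N-1}>0$, and put $u_n=a_n^2$ and $u_0=u_N=0$.
Let $J$ evolve under the Kac--van Moerbeke flow $\dot a_n=\frac12a_n(u_{n-1}-u_{n+1})$, which is global and isospectral~\cite{KvM75}.

\smallskip
\emph{Step 1: Squared eigenfunctions.}
Let $\psi\in\C^N$ satisfy $(J\psi)_n=z\psi_n$ for $1<n<N$.
Put $\psi_n^+=a_n\psi_{n+1}$ and $\psi_n^-=a_{n-1}\psi_{n-1}$, defining the boundary values $\psi_1^-$ and $\psi_N^+$ so that $\psi_n^++\psi_n^-=z\psi_n$ for all $n$.
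Write $\tilde\psi_n=\psi_n^+-\psi_n^-$, and let $\psi$ evolve by $\dot\psi_n=-\frac z2\tilde\psi_n+\frac12(u_n-u_{n-1})\psi_n$.
Differentiation gives
\begin{align*}
\dot\psi_n^+&=zu_n\psi_n-\tfrac12(z^2+u_n-u_{n-1})\psi_n^+,\\
\dot\psi_n^-&=-zu_{n-1}\psi_n+\tfrac12(z^2-u_n+u_{n-1})\psi_n^-.
\end{align*}
These add up to $z\dot\psi_n$.
So the recurrence is preserved, as is each of the conditions $\psi_1^-=0$ and $\psi_N^+=0$.
It also follows that
$$
\tfrac d{dt}(\psi_n\psi_n^+)=z\big(u_n\psi_n^2-(\psi_n^+)^2\big),\qquad
\tfrac d{dt}(\psi_n\psi_n^-)=z\big((\psi_n^-)^2-u_{n-1}\psi_n^2\big).
$$
Put $W_n=\psi_n\tilde\psi_n$. Then $W_n+W_{n+1}=z(\psi_{n+1}^2-\psi_n^2)$, and hence
\begin{equation}\label{eq:W}
\dot W_n=u_{n-1}(W_{n-1}+W_n)-u_n(W_n+W_{n+1})
\end{equation}
up to the boundary terms $-z(\psi_1^-)^2$ for $n=1$ and $-z(\psi_N^+)^2$ for $n=N$.

Let $y$ be a positive eigenvector for the largest eigenvalue $z=1$, evolved in this way.
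It satisfies $\frac d{dt}y_n^2=u_n(y_n^2-y_{n+1}^2)+u_{n-1}(y_{n-1}^2-y_n^2)$.
If $W$ is any solution of~\eqref{eq:W} without boundary terms, then $\mu_n=y_n^2W_n$ therefore satisfies $\dot\mu_n=j_{n-1}-j_n$ with $j_n=u_n(y_{n+1}^2W_n+y_n^2W_{n+1})$.
This is~\eqref{eq:lattice} with $\theta_n=y_n^+/y_n$.
As $\sum_n\mu_n$ is conserved, it remains to find a solution of~\eqref{eq:W} which is positive on $(0,\Theta_N)$.

\smallskip
\emph{Step 2: One solution with two formulas.}
Let $\alpha$ be the solution $\psi$ with $\alpha_1^-=0$ and $\alpha_1(0)=1$.
Let $\beta$ be the solution, entire in $z$, with $\beta_N^+=0$ and $\beta_1(0)=P(z)$.
Define
$$
W_n=\frac1{2\pi\iu}\oint\frac{\alpha_n\tilde\alpha_n}{P'(z)^2}\,dz,
$$
where the contour surrounds all zeros of $X$.
Since $\alpha_N^+$ vanishes at these zeros, the boundary term integrates to zero and $W$ solves~\eqref{eq:W}.

Fix $n$.
Let $p_L$ and $p_R$ be the characteristic polynomials of the blocks of $J$ on $\{1,\dots,n-1\}$ and $\{n+1,\dots,N\}$.
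Let $J_L$ and $J_R$ be the blocks on $\{1,\dots,n\}$ and $\{n,\dots,N\}$, with $a_{n-1}$ and $a_n$ multiplied by $\sqrt2$, and denote their characteristic polynomials by $\tilde p_L$ and $\tilde p_R$.
The recurrence and the equations for $\dot\alpha_1$ and $\dot\beta_N$ give
$$
(\alpha_n,\tilde\alpha_n)=c_Le^{-tz^2/2}(p_L,\tilde p_L),\qquad
(\beta_n,\tilde\beta_n)=c_Re^{-(\Theta_N-t)z^2/2}(p_R,-\tilde p_R),
$$
with $c_L,c_R>0$ independent of $z$.

At the zeros of $X$ we have $\beta=P\alpha$ initially, and hence at all times.
Thus $(\beta_n-P\alpha_n)(\tilde\beta_n-P\tilde\alpha_n)/P'^2$ is entire.
The function $(P^2-1)/P'^2$ is entire as well, because all critical values are $\pm1$.
The mixed term $P(\alpha_n\tilde\beta_n+\tilde\alpha_n\beta_n)/P'^2$ is a multiple of $p(\tilde p_Lp_R-p_L\tilde p_R)/X^2=O(z^{-2})$, so its integral vanishes.
Consequently $W_n=-\frac1{2\pi\iu}\oint\beta_n\tilde\beta_n/P'^2\,dz$.
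This shows that $W_n$ is a positive multiple of each of
\begin{equation}\label{eq:two}
\frac1{2\pi\iu}\oint e^{(\Theta_N-t)z^2}\frac{p_L\tilde p_L}{X^2}\,dz
\qquad\text{and}\qquad
\frac1{2\pi\iu}\oint e^{tz^2}\frac{p_R\tilde p_R}{X^2}\,dz.
\end{equation}

\smallskip
\emph{Step 3: Positivity.}
Call a real-rooted polynomial \emph{dominated} if, for all $i$, its $i$-th largest zero is at most the $i$-th largest zero of $X$.
By Cauchy interlacing, $p_L$ and $p_R$ are dominated.
The isometry $\R^N\to\R^{N+1}$ which replaces $x_n$ by two copies of $x_n/\sqrt2$ compresses $J_L\oplus J_R$ to $J$.
Hence the $(i+1)$-th largest eigenvalue of $J_L\oplus J_R$ is at most the $i$-th largest zero of $X$.
One of the two blocks carries the largest eigenvalue, and so the characteristic polynomial of the other block is dominated.

Consider the integral in~\eqref{eq:two} belonging to that other block.
Its numerator is $z$ times at most $N-1$ factors $z^2-\lambda_i'$, and $X^2$ is a product of $N$ factors $z^2-\lambda_i$.
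By domination we can order them so that $\lambda_i'\le\lambda_i$.
With $\lambda=z^2$ the integral becomes
$$
\frac1{2\pi\iu}\oint e^{s\lambda}\prod_{i\le l}\frac{\lambda-\lambda_i'}{\lambda-\lambda_i}\prod_{i>l}\frac1{\lambda-\lambda_i}\,d\lambda,
\qquad l<N,\quad s\in\{t,\Theta_N-t\}.
$$
This inverse Laplace transform is a convolution of the positive measures $\delta_0+(\lambda_i-\lambda_i')e^{\lambda_is}ds$ and of at least one function $e^{\lambda_is}$ on $[0,\infty)$.
It is therefore strictly positive for $s>0$.
\end{proof}

\subsection{Smoothing the solution}\label{sec:smooth}

For functions $\rho>0$ and $g$, with $\ell=\rho'/\rho$, define
$$
\mc A[\rho,g]=\frac{\ell'}6+\frac{\ell^2}{24}-\frac{g'}4-\frac{g^2}8.
$$
With $e=g\rho-\rho'$ one has $\rho\,\mc A[\rho,g]=-\frac1{12}\rho''-\frac14e'-\frac{e^2}{8\rho}$.
Hence $\rho\,\mc A[\rho,g]$ is superadditive as a function of the pair $(\rho,g\rho)$.

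A \emph{profile} of duration $\Theta$ consists of smooth functions $\rho,g$ on $[0,\Theta]\times\R$ with the following properties.
\begin{enumerate}[(P1)]
\item Each $\rho(t,\cdot)$ is a probability density, positive exactly on $(x_0(t),x_0(t)+w)$, where $x_0$ is affine and $w$ is constant. The support of $g$ is a compact subset of $\{\rho>0\}$.
\item With $F=\int_{-\infty}^x\rho$, the velocity $v=-F_t/\rho$ is bounded, and $v\le\mc A[\rho,g]-\delta$ on $\{\rho>0\}$ for some $\delta>0$.
\item Uniformly in $t$, $|\ell|$ tends to infinity at both endpoints, and $\rho^{1/5}$ is convex in a neighbourhood of each.
\end{enumerate}
The \emph{lag} of the profile is $\Delta=x_0(0)+w-x_0(\Theta)$.

We smooth with the kernel $\rho_0(x)$ which is proportional to $\exp(-1/(1-x^2/\nu^2))$ on $(-\nu,\nu)$, vanishes elsewhere, and has integral one.

\begin{lemma}\label{lem:kernel}
There is an absolute constant $C_1$ with the following property.
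For $0<\eta\le1$ and $\nu\ge\nu_0(\eta)\geq1$ there are functions $g_\theta(x)$, smooth in $(\theta,x)\in[0,1]\times\R$ and supported in a common compact subset of $(-\nu,\nu)$, such that on $(-\nu,\nu)$
$$
E:=\tfrac12-\theta^2m_+-(1-\theta)^2m_-\le(1+\eta)\mc A[\rho_0,g_\theta]+C_1\eta\nu^{-2},
\qquad m_\pm=\int_0^1\frac{\rho_0(x\pm s)}{\rho_0(x)}\,ds.
$$
\end{lemma}

\begin{proof}
With $\xi=x/\nu$ we have $\nu\ell=-2\xi/(1-\xi^2)^2$ and $\nu^2\ell'=-(2+6\xi^2)/(1-\xi^2)^3$.
In particular $\ell'/6+\ell^2/48\ge-C_0\nu^{-2}$ with $C_0$ absolute.

For integers $l>4$ let $\Xi_l(a)=\sum_\pm\big(\int_0^1(1\pm as/l)^l\,ds\big)^{-1}$.
These functions are even, equal $2$ at $a=0$, and converge in $C^2[-4,4]$ to $a\coth(a/2)\le2+a^2/6$.
Fix $l$ such that $\Xi_l(a)\le2+(1+\frac\eta2)a^2/6$ on $[-4,4]$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ for $|\xi|\le1-2b$ and to $0$ for $|\xi|\ge1-b$, with $|\chi'|\le2/(b\nu)$.
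Choose $b=b(\eta)$ so small that
\begin{equation}\label{eq:b}
|\ell'|\le\min(\eta/24,1/l)\,\ell^2,\qquad \chi'^2\le\eta^2\ell^2/48\qquad\text{for }1-2b\le|\xi|<1.
\end{equation}
Put $Z=\ell+4\theta-2$ and $g_\theta=\chi Z/(1+\eta)$.

For $|\xi|\le1-b$ we have $m_\pm=1\pm\ell/2+(\ell'+\ell^2)/6+O(\nu^{-3})$, where constants may depend on $\eta$.
This gives $E=-\ell'/12+\ell^2/24-Z^2/8+O(Z^2\nu^{-2}+\nu^{-3})$.
For large $\nu$ we obtain
$$
(1+\eta)\mc A[\rho_0,g_\theta]-E\ge\eta\Big(\frac{\ell'}6+\frac{\ell^2}{24}\Big)+\frac{(1-\chi)\ell'}4-\frac{\chi'Z}4+\frac{\eta Z^2}{32}-O(\nu^{-3}).
$$
The two terms containing $Z$ sum to at least $-\chi'^2/(2\eta)$.
By~\eqref{eq:b}, the right side is thus at least $-(C_0+1)\eta\nu^{-2}$ for large $\nu$.

For $|\xi|\ge1-b$ we have $g_\theta=0$, and~\eqref{eq:b} gives $(1+\eta)\mc A[\rho_0,0]\ge(1+\frac\eta2)\ell^2/24$.
If $|\ell|\ge4$, this exceeds $\frac12\ge E$.
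Otherwise we use that $\rho_0^{1/l}$ is convex on $[x-1,x+1]$, which follows from~\eqref{eq:b} once $b\nu\ge1$.
It yields $\rho_0(x\pm s)\ge\rho_0(x)(1\pm\ell s/l)^l$ for $0\le s\le1$, and so
$$
E\le\frac12-\frac1{1/m_++1/m_-}\le\frac12-\frac1{\Xi_l(\ell)}\le\Big(1+\frac\eta2\Big)\frac{\ell^2}{24}.
$$
This proves the lemma with $C_1=C_0+1$.
\end{proof}

\begin{proposition}\label{prop:profile}
Profiles exist. If $\cc<\infty$, then the infimum of $\Delta/\Theta^{1/3}$ over all profiles is at most $\cc$.
\end{proposition}

\begin{proof}
Restrict the solution of Proposition~\ref{prop:lattice} to a compact interval of length $\Theta'<\Theta_N$, shifted to start at $0$.
Take $\eta,\nu$ as in Lemma~\ref{lem:kernel}, and put $v_0=\frac12-(C_1+1)\eta\nu^{-2}$ and $z_n=x+n-v_0t$.
Define
$$
\rho=\sum_n\mu_n\rho_0(z_n),\qquad g\rho=\sum_n\mu_n\rho_0(z_n)g_{\theta_n}(z_n).
$$
Summation by parts in~\eqref{eq:lattice} gives
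$$
-F_t=\sum_n\mu_n\Big(v_0\rho_0(z_n)-\theta_n^2\int_{z_n}^{z_n+1}\rho_0-(1-\theta_n)^2\int_{z_n-1}^{z_n}\rho_0\Big).
$$
The terms with $\rho_0(z_n)=0$ are non-positive.
Lemma~\ref{lem:kernel} and superadditivity therefore give $v\le(1+\eta)\mc A[\rho,g]-\eta\nu^{-2}$.
Near each endpoint of the support only one summand of $\rho$ is present, and its coefficient is smooth and positive.
This gives (P3), the boundedness of $v$, and the vanishing of $g$ there.
Slowing time down by the factor $1+\eta$ yields a profile with
$$
\Theta=(1+\eta)\Theta',\qquad \Delta=N-1-\tfrac12\Theta'+2\nu+(C_1+1)\eta\nu^{-2}\Theta'.
$$

Let $\cc<\infty$.
By Lemma~\ref{lem:cheb} we can choose $\Theta'\sim2N$ with $N-1-\frac12\Theta'=(\cc+o(1))\Theta'^{1/3}$ as $N\to\infty$.
With $\nu=(\eta\Theta')^{1/3}$ we get $\Delta/\Theta^{1/3}\le\cc+(C_1+3)\eta^{1/3}+o(1)$.
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

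\subsection{Lifting the solution}\label{sec:lift}

\begin{proposition}\label{prop:lift}
For every profile it holds that $\tau_d\le\Lambda+\Delta\,\Theta^{-1/3}\Lambda^{1/3}+o(\Lambda^{1/3})$.
\end{proposition}

\begin{proof}
The profile is fixed, and constants may depend on it.
Fix $\eta>0$ with $2r^2\eta^2\le\delta/2$.
For large $d$ define $\eps\sim(\Theta/\Lambda)^{1/3}$ by
\begin{equation}\label{eq:Y}
Y:=\Theta\eps^{-3}+(2w-\Delta)\eps^{-1}+2=\frac{\ln d-3\ln\ln d}{2r},
\end{equation}
and put $L=\lceil1/(\eta\eps)\rceil$.

\smallskip
\emph{Step 1: The path.}
For $0\le\tau\le\Theta\eps^{-3}$ we regard functions of $(t,x)$ as functions of $(\tau,y)$ through $t=\eps^3\tau$ and $x=x_0(0)+\eps(y-1-\tau)$.
Primes still denote $x$-derivatives.
Give each \emph{site} $y\in L^{-1}\mathbb Z$ the mass
$$
m_y=L^{-1}\big(F(y+\tfrac12)-F(y-\tfrac12)\big).
$$
The masses sum to one, and only the $M=O(\eps^{-4})$ sites in $[0,Y]$ are ever occupied.
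Occupied sites satisfy $y\le w/\eps+2$ at the beginning and $y\ge Y-w/\eps-2$ at the end.

Assign to these sites disjoint blocks of $N_y=\lceil\eps^{-3}e^{2ry}\rceil$ coordinates.
This is possible since~\eqref{eq:Y} gives $MN_y\le d$ for large $d$.
Let $\sigma$ equal $\sqrt{m_y/N_y}$ on the block of $y$, and zero outside the blocks.
We will show that this path solves~\eqref{eq:S}.

Suppose that the evolution of the masses is produced by fluxes along links between occupied sites.
Give a link carrying the flux $\varphi$ from $y$ to $y'$ the \emph{strength} $c=\varphi/\sqrt{m_ym_{y'}}$.
Put $K_{ij}=-K_{ji}=c/(2\sqrt{N_yN_{y'}})$ for $i$ in the block of $y'$ and $j$ in that of $y$.
Then $d\sigma/d\tau=K\sigma$ on occupied blocks.
If $K$ is bounded, $\sigma$ is Lipschitz and the equation holds almost everywhere on all blocks.
Since $\sqrt{N_{y'}/N_y}=e^{r(y'-y)}(1+O(\eps^3))$, it suffices to find fluxes such that at every site $y$
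\begin{equation}\label{eq:load}
\frac1{2\cosh r}\sum_{\text{links }yy'}|c|\,e^{r(y'-y)}\le1-\delta'\eps^2
\end{equation}
with a fixed $\delta'>0$.

\smallskip
\emph{Step 2: The fluxes.}
Put $j^0=-\partial_\tau F=\eps\rho(1+\eps^2v)$.
The masses evolve correctly if each link of length one carries the flux $j^0/L$, evaluated at its midpoint.
The total flux through the point halfway between two neighbouring sites is then $\Av_Lj^0$.
Here $\Av_n$ denotes the centred average over $n$ points of spacing $1/L$.
We now vary the lengths of the links without changing this total flux.

For $p\in\mathbb Z$ let $\alpha_p=p/(L\eps)$ and $h_p=1+\eps\alpha_p$, and put $\bar\alpha=g/(2r)$.
There are smooth weights $\omega_p(t,x)\ge0$, bounded in number and with derivatives bounded uniformly in $\eps$, such that $\omega_0=1$ near the endpoints and
\begin{equation}\label{eq:weights}
\sum_p\omega_p=1,\qquad\sum_p\omega_p\alpha_p=\bar\alpha,\qquad\sum_p\omega_p\alpha_p^2\le\bar\alpha^2+4\eta^2.
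\end{equation}
Indeed, let $\zeta$ be the hat function $(1-|s|)_+$ convolved with a smooth even probability density on $[-1,1]$.
Take $\omega_p=\chi\,\zeta(L\eps\bar\alpha-p)+(1-\chi)\delta_{p0}$, where $\chi$ is a cutoff compactly supported in $\{\rho>0\}$ and equal to one on the support of $g$.

Let $j=j^0-\frac{\eps^3}{12}(\bar\alpha j^0)''$, and let each link of length $h_p$ carry the flux $\omega_pj/(Lh_p)$, evaluated at its midpoint.
By Taylor expansion the total flux is now
$$
\sum_p\Av_{L+p}(\omega_pj)=\Av_Lj+\sum_p\frac{h_p^2-1}{24}\eps^2(\omega_pj)''+O(\eps^5)=\Av_Lj^0+O(\eps^5).
$$
The error vanishes outside a fixed compact subset of $\{\rho>0\}$, on which $m_y\asymp\eps^2$.
We remove it exactly by additional links between neighbouring sites, which have strength $O(\eps^3)$.

\smallskip
\emph{Step 3: The constraint.}
Near the endpoints only the original links of length one are present.
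Consider such a link with $\rho>0$ at its midpoint, and put $s=\eps|\ell|/5$ there.
By (P3), $\rho^{1/5}$ lies above its tangent at the midpoint, which gives
$$
\frac{m_ym_{y'}}{(\eps\rho/L)^2}\ge\frac{\big((1+s)^6-1\big)\big(1-(1-s)_+^6\big)}{36s^2}\ge1+\frac5{12}\min(s^2,1).
$$
As $v$ is bounded and $|\ell|\to\infty$, we get $|c|\le1-\eps^2$ in a fixed $x$-neighbourhood of the endpoints.
This proves~\eqref{eq:load} in a slightly smaller neighbourhood.

On the remaining compact part of $\{\rho>0\}$, Taylor expansion shows that a link of length $h_p$ has strength
$$
c=\frac{\omega_p}{h_p}\big(1+\eps^2U+O(\eps^3)\big),\qquad U=v-\frac{\ell'}6-\frac{\ell^2}{24},
$$
evaluated at its midpoint.
Up to $O(\eps^3)$, the left side of~\eqref{eq:load} is therefore
$$
\sum_p\Big(\frac{\omega_p+\eps^2\omega_p''/8}{\Gamma(h_p)}+\frac{\sinh(rh_p)}{2\cosh r}\,\eps\omega_p'\Big)+\eps^2U.
$$
By~\eqref{eq:Gamma}, \eqref{eq:weights} and (P2), and again up to $O(\eps^3)$, this equals
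$$
1+\eps^2\Big(\frac{r^2}2\sum_p\omega_p\alpha_p^2+\frac r2\bar\alpha'+U\Big)
\le1+\eps^2\big(v-\mc A[\rho,g]+2r^2\eta^2\big)\le1-\frac\delta2\eps^2.
$$
So~\eqref{eq:load} holds everywhere, and the path solves~\eqref{eq:S}.

\smallskip
\emph{Step 4: The two ends.}
Let $\gamma=\limsup_{d\to\infty}\tau_d/\Lambda$, which is finite by Lemma~\ref{lem:rough}(i).
To reach the start of the path from $e_1$, first put the amplitude $\sqrt{m_y}$ on one coordinate of each block.
This takes time $O(\ln M)$.
Then spread these amplitudes uniformly over their blocks in parallel.
This takes time at most $\max_{y\le w/\eps+2}\tau_{N_y}\le\gamma w/\eps+o(1/\eps)$.

At the end of the path, spread every coordinate of each occupied block uniformly over $\lfloor d/(MN_y)\rfloor$ coordinates, again in parallel.
Each site then uses at most $d/M$ coordinates.
By~\eqref{eq:Y} this also takes time at most $\gamma w/\eps+o(1/\eps)$.
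Now $\max_i\sigma_i^2\le2M/d$, and Lemma~\ref{lem:rough}(ii) reaches the uniform vector in time $O(\ln M)$.
Altogether
$$
\tau_d\le\Theta\eps^{-3}+2\gamma w\eps^{-1}+o(\eps^{-1}).
$$
This shows first that $\gamma\le1$.
Inserting this and using~\eqref{eq:Y} gives $\tau_d\le\Lambda+\Delta\eps^{-1}+o(\eps^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By von Neumann's trace inequality, $|\braket{\Phi_d|\psi}|\le d^{-1/2}\sum_{i\le d}\sigma_i$, where $\sigma_i$ are the ordered singular values of $\ket\psi$.
Suppose that $f_d\to f>0$ and that $T_d(f_d)<\cosh(r)(\Lambda+c\Lambda^{1/3})$ along a sequence $d\to\infty$, with arbitrary $k_1,k_2$.
By the Equivalence Theorem and Lemma~\ref{lem:hull}, Proposition~\ref{prop:limit} applies.
If $f=1$, Proposition~\ref{prop:soliton} forces $c\ge\cc$.
For general $f$, the test function $e^{x-t/24}$ gives $3^{1/3}c\ge2\ln f-\frac18$.
These are the lower bounds in (i) and (ii).

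Since a profile exists, Proposition~\ref{prop:lift} and Corollary~\ref{cor:transfer} give $T_d(1)\le\cosh(r)\Lambda+O(\Lambda^{1/3})$.
Comparison with the lower bound shows that $\cc<\infty$.
Proposition~\ref{prop:profile} now improves this estimate to $T_d(1)\le\cosh(r)(\Lambda+\cc\Lambda^{1/3})+o(\Lambda^{1/3})$.
As $T_d(f)\le T_d(1)$, both upper bounds follow.
\end{proof}

\begin{remark}
We do not know a closed form for $\cc$.
Extrapolation from weighted Chebyshev polynomials of low degree suggests $\cc\approx0.57$; this value is neither proved nor used.
The theorem places no bound on the amplitude or the circuit complexity of the local controls.
It does not cover two-qubit couplings of rank three, such as the isotropic Heisenberg coupling.
\end{remark}

\appendix

\section{Comb Domains}\label{app:combs}

Equioscillating functions can be written as exponentials of conformal maps onto comb domains; see~\cite{EY12} for a survey of this classical method.
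Let $Q=\{w:\Re w\le0,\ \Im w\ge0\}$ and $S=\C\setminus Q\subset\Omega$.
We use the following two pairs of domains $\mc D_0\subset\mc D\subset\Omega$:
\begin{enumerate}[(I)]
\item $\mc D_0=S$ and $\mc D=\Omega\setminus(Q+\iu H)$, where $H=\pi N$;
\item $\mc D_0=S\cap\{\Im w<H\}$ and $\mc D=\Omega\cap\{\Im w<H\}$, where $H=\pi(N-1)/2$ and $N$ is even.
\end{enumerate}
In both cases $\mc D$ is obtained from $\mc D_0$ by attaching finitely many horizontal half-strips along the segment $[0,\iu H]$.

\begin{lemma}\label{lem:green}
Let $\lambda_0$ and $\lambda$ map $\mc D_0$ and $\mc D$ conformally onto the upper half-plane, with $\lambda_0\to\infty$ and $\lambda-\lambda_0\to b\in\R$ as $w\to\infty$ in $\mc D_0$. Then
$$
\lambda_0(0)+b-\lambda(0)=\frac1\pi\int_0^H\!\!\int_0^HG_{\mc D}(\iu y,\iu y')\,\frac{|\lambda_0'(\iu y)|}{\lambda_0(0)-\lambda_0(\iu y)}\,|\lambda_0'(\iu y')|\,dy\,dy'.
$$
\end{lemma}

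\begin{proof}
The self-map $f=\lambda\circ\lambda_0^{-1}$ of the half-plane is continuous up to $\R$ and real outside $I=[\lambda_0(\iu H),\lambda_0(0)]$.
Hence $f(s)=s+b+\frac1\pi\int_I\frac{\Im f(s')}{s'-s}\,ds'$.
Letting $s\downarrow\lambda_0(0)$, monotone convergence gives
$$
\lambda_0(0)+b-\lambda(0)=\frac1\pi\int_0^H\Im\lambda(\iu y)\,\frac{|\lambda_0'(\iu y)|}{\lambda_0(0)-\lambda_0(\iu y)}\,dy.
$$
Extend $\Im\lambda_0$ by zero to $\mc D$.
Then $\Im\lambda-\Im\lambda_0$ is continuous and vanishes at all finite boundary points of $\mc D$.
It is bounded, on $\mc D_0$ by the formula for $f$, and on the half-strips because their images are bounded.
Its negative Laplacian is the measure $|\lambda_0'(\iu y')|\,dy'$ on the segment.
By the Riesz decomposition and the extended maximum principle it is the Green potential of this measure.
Inserting this for $\Im\lambda(\iu y)$ proves the claim.
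\end{proof}

\begin{lemma}\label{lem:rational}
For every $N$ there are $0<\gamma_1<\kappa_1<\dots<\gamma_N<\kappa_N$ and $b_N\in\R$ such that the function~\eqref{eq:R} satisfies $R(\kappa_j)=(-1)^{N-j}$, and $0<R<1$ on $(\kappa_N,\infty)$.
Moreover $b_N-\frac32\kappa_N^2\to3^{1/3}\cc\in(0,\infty]$ as $N\to\infty$.
\end{lemma}

\begin{proof}
Consider pair (I).
Normalize $\lambda$ by $\lambda(\iu H)=0$ and write $\lambda=\kappa^2$.
Let $\kappa_j^2$ be the image of the tip $\iu\pi(N-j)$, and let $\gamma_j^2$ be the images of the ends of the half-strips.
After scaling $\lambda$, the Schwarz--Christoffel formula reads
$$
\frac{dw}{d\kappa}=-3\kappa^2\prod_{j=1}^N\frac{\kappa^2-\kappa_j^2}{\kappa^2-\gamma_j^2}.
$$
This function is even.
It has residue $1$ at each $\gamma_j$, because the half-strips have width $\pi$.
Since $w=\iu\pi N$ at $\kappa=0$, integration gives $e^w=R(\kappa)$ for some real $b_N$.
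The stated values of $R$ follow from the boundary correspondence.

Take $\lambda_0=(-w)^{2/3}$ with $\arg(-w)\in(0,3\pi/2)$.
From $w=-\kappa^3+b_N\kappa+O(1/\kappa)$ we get $b=\frac23b_N$.
Since $\lambda_0(\iu y)=-y^{2/3}$, Lemma~\ref{lem:green} gives
$$
b_N-\frac32\kappa_N^2=\frac2{3\pi}\int_0^H\!\!\int_0^H\frac{G_{\mc D}(\iu y,\iu y')}{y\,(y')^{1/3}}\,dy\,dy'.
$$
As $N\to\infty$ the domains $\mc D$ increase to $\Omega$, and so their Green functions increase to $G_\Omega$.
\end{proof}

\begin{lemma}\label{lem:cheb}
Let $N$ be even and $m=N-1$.
There is an odd polynomial $p$ of degree $m$, with positive leading coefficient and simple real zeros, such that $p(z)e^{-z^2/2}$ has modulus one at each of its $N$ critical points.
The square $\Theta_N$ of the largest one satisfies
$$
m-\tfrac12\Theta_N\le\cc\,(2m)^{1/3}+\tfrac12+\tfrac14\ln m.
$$
\end{lemma}

\begin{proof}
Consider pair (II).
It has $N/2-1$ half-strips of width $\pi$ and one of width $\pi/2$.
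Send the end of the latter to $\lambda=0$.
After scaling $\lambda$, the Schwarz--Christoffel formula gives
$$
w=-\frac\lambda2+\frac12\ln\lambda+\sum_{j=1}^{N/2-1}\ln(\lambda-\gamma_j^2)+C
$$
with distinct $\gamma_j>0$ and real $C$.
Setting $\lambda=z^2$ we get $e^w=p(z)e^{-z^2/2}$ with $p=e^Cz\prod_j(z^2-\gamma_j^2)$.
The critical points correspond to the tips of the slits, where $|e^w|=1$, and $\Theta_N=\lambda(0)$.

For $\lambda_0$ take the inverse of the map
$$
w(s)=-\frac12\int_{2m}^s\sqrt{1-2m/s'}\,ds'=-\frac s2+\frac m2\ln s+C'+o(1),\qquad C'=\frac m2\ln\frac{2e}m.
$$
Then $b=2(C-C')$.
By alternation, $e^{-C}p$ minimizes the supremum norm with weight $e^{-z^2/2}$ among monic polynomials of degree $m$.
The monic Hermite polynomial has weighted norm at most $2^{-m/2}\sqrt{m!}$, see~\cite{Ind61}.
With $m!\le e\,m^{m+1/2}e^{-m}$ this gives $b\ge-1-\frac12\ln m$.

On the segment, $s=\lambda_0(\iu y)\in(0,2m)$ satisfies
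$$
|\lambda_0'(\iu y)|=2\sqrt{\frac s{2m-s}},\qquad y=\frac12\int_s^{2m}\sqrt{\frac{2m-s'}{s'}}\,ds'\le\frac{(2m-s)^{3/2}}{3\sqrt s}.
$$
Hence $|\lambda_0'(\iu y)|\le2(2m)^{1/3}(3y)^{-1/3}$ and $|\lambda_0'(\iu y)|/(2m-s)\le2/(3y)$.
Since $G_{\mc D}\le G_\Omega$, Lemma~\ref{lem:green} gives $2m+b-\Theta_N\le2\cc\,(2m)^{1/3}$, which proves the claim.
\end{proof}

\begin{thebibliography}{CLVV03}

\bibitem[BHLS03]{BHLS03} C.~H. Bennett, A.~W. Harrow, D.~W. Leung, and J.~A. Smolin, \emph{On the capacities of bipartite Hamiltonians and unitary gates}, IEEE Trans. Inf. Theory 49 (2003), 1895--1911.

\bibitem[CLV04]{CLV04} A.~M. Childs, D.~W. Leung, and G.~Vidal, \emph{Reversible simulation of bipartite product Hamiltonians}, IEEE Trans. Inf. Theory 50 (2004), 1189--1197.

\bibitem[CLVV03]{CLVV03} A.~M. Childs, D.~W. Leung, F.~Verstraete, and G.~Vidal, \emph{Asymptotic entanglement capacity of the Ising and anisotropic Heisenberg interactions}, Quantum Inf. Comput. 3 (2003), 97--105.

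\bibitem[D\"ur+01]{DVC01} W.~D\"ur, G.~Vidal, J.~I. Cirac, N.~Linden, and S.~Popescu, \emph{Entanglement capabilities of nonlocal Hamiltonians}, Phys. Rev. Lett. 87 (2001), 137901.

\bibitem[EY11]{EY12} A.~Eremenko and P.~Yuditskii, \emph{Comb functions}, arXiv:1109.1464.

\bibitem[HL04]{HL04} A.~W. Harrow and H.-K. Lo, \emph{A tight lower bound on the classical communication cost of entanglement dilution}, IEEE Trans. Inf. Theory 50 (2004), 319--327.

\bibitem[Ind61]{Ind61} J.~Indritz, \emph{An inequality for Hermite polynomials}, Proc. Amer. Math. Soc. 12 (1961), 981--983.

\bibitem[Kim+25]{Kim25} D.~Kim et al., \emph{Spectral small-incremental-entangling: Breaking quasi-polynomial complexity barriers in long-range interacting systems}, arXiv:2509.12014.

\bibitem[KvM75]{KvM75} M.~Kac and P.~van Moerbeke, \emph{On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices}, Adv. Math. 16 (1975), 160--169.

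\bibitem[Mal24]{Mal24} E.~Malvetti, \emph{Entanglement in bipartite quantum systems with fast local unitary control}, arXiv:2401.07024.

\bibitem[MS91]{MS91} V.~B. Matveev and M.~A. Salle, \emph{Darboux Transformations and Solitons}, Springer, 1991.

\bibitem[MVD24]{MVD24} E.~Malvetti and L.~Van Damme, \emph{Optimal control of bipartite quantum systems}, arXiv:2405.20034.

\bibitem[Wei83]{Wei83} J.~Weiss, \emph{The Painlev\'e property for partial differential equations. II: B\"acklund transformation, Lax pairs, and the Schwarzian derivative}, J. Math. Phys. 24 (1983), 1405--1413.

\end{thebibliography}

\end{document}
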